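\documentclass[12pt, a4paper]{article}
\usepackage{amsthm, amsfonts, amsmath, amssymb, mathrsfs}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\SMat}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\LY}{\mathscr{Y}}
\newcommand{\D}{\mathscr{K}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\dt}{\bullet}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\I}{[\mathbf{I}]}
\newcommand{\II}{[\mathbf{II}]}
\newcommand{\III}{[\mathbf{III}]}
\newcommand{\La}{[\mathbf{L1}]}
\newcommand{\Lb}{[\mathbf{L2}]}
\newcommand{\co}{\overline{\operatorname{co}}\,}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
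\providecommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Lee--Yang theorem for random walks on stochastic matrices with Dirichlet distributed rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that averaging over a stochastic matrix with independent Dirichlet rows preserves certain weighted classes of zero-free holomorphic functions, with no change of total weight. Among matrices with independent rows, this property characterises the Dirichlet laws. It passes to independent products in which the column sums of each parameter matrix are the row sums of the next. When the associated exchange model starts from independent gamma variables with the matching shapes and arbitrary scales, every linear functional of its trajectory is distributed as an integral against a gamma process. For these models we deduce normal approximation bounds that hold at all times on all networks, and the absence of dynamical phase transitions for the net transfers between any fixed number of reservoirs.
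\end{abstract}


\section{Introduction}\label{S_Intro}

Let $X(1), X(2), \ldots$ be independent random stochastic matrices. Our subject is the law, at a finite time $n$, of the product $X(1,n) := X(1) \cdots X(n)$ and of the random exchange model
\begin{equation}\label{e_model}
\vect{q}(n) := \vect{q}(0) X(1,n),
\end{equation}
in which $q_i(n)$ is the amount of wealth, or energy, held in bin $i$.

Chamayou and Letac \cite{ChamLetac} considered i.i.d.\ copies of a $d \times d$ matrix $X$ such that:
\begin{itemize}
\item[{$\I$}] $X$ has independent rows.
\item[{$\II$}] Its $i$th row has a Dirichlet law, with parameters $\alpha_{i,1}, \ldots, \alpha_{i,d}$.
\item[{$\III$}] The $i$th row and the $i$th column of $(\alpha_{i,j})$ have the same sum $t_i$.
\end{itemize}
For positive parameters, they proved that $X(n) \cdots X(1)$ converges to a matrix whose rows coincide and are Dirichlet distributed. McKinlay \cite{McKinlay} found all laws of $X$ that have a limit of this kind. Apart from a positivity condition, what is needed is that $\vect{V}X \ed \vect{V}$ for some vector $\vect{V}$ of independent gamma variables with a common scale. His examples show that $\I$--$\III$ can be dispensed with.

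These are statements about equilibrium. If the gamma variables are given unequal scales (``temperatures''), or if $\vect{q}(0)$ is non-random, the components of $\vect{q}(n)$ become dependent and much less is known. Explicit steady states have been found for special one-dimensional chains (see e.g.\ \cite{Carinci}). For the Kipnis--Marchioro--Presutti (KMP) model \cite{KMP} on a general graph, the steady state is a mixture of products of gamma laws, but the mixing measure is not explicit \cite{DFG}.

For the symmetric exclusion process there is a structure theorem valid on every graph and at every time. Borcea, Br\"and\'en and Liggett \cite{BBL} showed that its evolution preserves the class of generating polynomials having no zeros in a product of half-planes. Consequently, for a product initial law, the number of particles in any set is distributed as a sum of independent Bernoulli variables, and limit theorems follow \cite{Liggett}. That theory does not apply to \eqref{e_model}, whose generating functions are not polynomials.

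In this paper we obtain its counterpart for \eqref{e_model}. We work with functions that behave in the $i$th variable like a polynomial of \emph{negative} degree $-t_i$ with no zeros in a given disc or half-plane. For i.i.d.\ matrices satisfying $\I$--$\III$, with zero parameters allowed so that the underlying network is arbitrary, our results are as follows.
\begin{itemize}
\item[{$[\mathbf{R1}]$}] Averaging over $X(1,n)$ preserves these functions. Conversely, every random stochastic matrix that preserves them satisfies McKinlay's gamma condition, and if it satisfies $\I$, then it satisfies $\II$ and $\III$.
\item[{$[\mathbf{R2}]$}] Let the $q_i(0)$ be independent gamma variables with shapes $t_i$ and arbitrary scales. Then every real linear functional of $(\vect{q}(0), \ldots, \vect{q}(n))$ is distributed as an integral against a gamma process. In particular, it is infinitely divisible.
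\item[{$[\mathbf{R3}]$}] If these scales lie in $[\theta_-, \theta_+] \subset (0,\infty)$, then at every time the law of the total content of a set $J$ of bins is within total variation distance $2(\theta_+/\theta_-)(\sum_{j \in J} t_j)^{-1/2}$ of a normal law. A Berry--Esseen bound holds for non-random initial states as well.
\item[{$[\mathbf{R4}]$}] If the bins form $K$ groups, each with its own initial temperature, then the joint Laplace transform of the net gains of the groups has no zeros in a tube determined by the temperatures alone. Limits of scaled cumulant generating functions are therefore analytic in that tube.
\end{itemize}
Thus $\I$--$\III$, although unnecessary for a Dirichlet limit, express a stronger property that constrains the walk at all times. We also allow rectangular and time-dependent matrices with matching parameter sums. This covers networks with reservoirs and the KMP model with any prescribed order of collisions. The property is not preserved by mixing laws, so for the KMP model with Poisson clocks our results hold only conditionally on the clocks.

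The analytic input is a convolution theorem for starlike functions of one variable, due to Suffridge \cite{Suffridge} and Ruscheweyh \cite{Rusch77, Rusch82}. It takes the place that the Grace--Walsh--Szeg\H{o} theorem has in \cite{BB, BBL}, and the scheme of splitting variables and then identifying them is borrowed from those papers. The closest probabilistic results known to us concern two independent scalar variables. Bondesson \cite{Bond15} proved that generalised gamma convolutions are closed under independent products. Mergny \cite{Mergny} recently used a convolution theorem for universally prestarlike functions to treat sums and products of independent Dirichlet means, so the link between such means and this part of function theory is not new here. An entry of $X(1,n)$, however, is a sum over overlapping paths of products of dependent variables, and has to be handled in several variables at once.

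Section \ref{S_Results} introduces the notation and states the main theorems, which are proved in Section \ref{S_Proofs}. Section \ref{S_App} treats exchange models, networks with reservoirs, nested simplices and products of random unitary matrices.


\section{Notation and Main Results}\label{S_Results}

We write $\SMat_{r,c}$ for the set of $r \times c$ stochastic matrices and $\reals_+ := (0,\infty)$. A bullet in place of an index means summation over that index. States and weights are row vectors. The vectors $\vect{y}$, $\vect{b}$ and $\vect{e} := (1, \ldots, 1)^T$ are columns, and $\norm{\cdot}$ is the maximum norm. The closed convex hull of the range of a function $R$ is denoted by $\co R$.

For $\vect{t} \in \reals_+^r$, let $G_{\vect{t}}$ be the law of a vector of independent gamma variables with unit scale and shapes $t_1, \ldots, t_r$. If $\vect{V} \sim G_{\vect{t}}$, then $\vect{V}/V_{\dt}$ is independent of $V_{\dt}$ and has the Dirichlet law $D_{\vect{t}}$. A zero parameter stands for a component that vanishes identically. If $A = (\alpha_{i,j})$ is a non-negative $r \times c$ matrix with positive row sums, then $D_A$ is the law on $\SMat_{r,c}$ under which the rows are independent and the $i$th one has law $D_{(\alpha_{i,1}, \ldots, \alpha_{i,c})}$.

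As in \cite{McKinlay}, let $\D_d$ be the class of laws on $\SMat_{d,d}$ whose i.i.d.\ left products converge a.s.\ to a matrix with identical rows having a Dirichlet law with positive parameters. The known equilibrium results may be summarised as follows.

\begin{theorem}[\cite{ChamLetac, McKinlay}]\label{T_known}
\emph{(i)} If $A$ has row sums $\vect{t}$ and column sums $\vect{s}$, and $\vect{V} \sim G_{\vect{t}}$ is independent of $X \sim D_A$, then $\vect{V}X \sim G_{\vect{s}}$.

\emph{(ii)} One has $\law(X) \in \D_d$ iff some finite product of independent copies of $X$ is positive with positive probability and, for some $\vect{t} \in \reals_+^d$, one has $\vect{V}X \ed \vect{V}$ for $\vect{V} \sim G_{\vect{t}}$ independent of $X$.
\end{theorem}

Throughout, $C$ denotes an open disc or an open half-plane in $\comp$. For $y \in C$, put
\begin{equation*}
K_C(y) := \Bigl\{ \frac{1}{w-y} : w \in (\comp \cup \{\infty\}) \setminus C \Bigr\}.
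\end{equation*}
This is a closed disc containing $0$. For $\vect{t} \in \reals_+^r$, let $\Hc_{\vect{t}}(C)$ be the class of holomorphic functions $F$ on $C^r$ that have no zeros and satisfy
\begin{equation}\label{e_class}
\frac{\partial_i F(\vect{y})}{F(\vect{y})} \in t_i K_C(y_i), \qquad \vect{y} \in C^r, \quad i = 1, \ldots, r.
\end{equation}
A polynomial of degree $m$ with no zeros in $C$ satisfies $F'/F \in -mK_C(y)$, which explains the phrase ``negative degree''. The basic members of $\Hc_{\vect{t}}(C)$ are the functions $\prod_i (w_i - y_i)^{-t_i}$ with $w_i \notin C$; any of the factors may be omitted.

For a random element $X$ of $\SMat_{r,c}$ and a holomorphic function $F$ on $C^r$, set
\begin{equation*}
T_X F(\vect{y}) := \ex F(X\vect{y}), \qquad \vect{y} \in C^c.
\end{equation*}
This is a holomorphic function, because the components of $X\vect{y}$ stay in the convex hull of $y_1, \ldots, y_c$. Let $\vect{t} \in \reals_+^r$ and $\vect{s} \in \reals_+^c$ satisfy $t_{\dt} = s_{\dt}$. We say that $X$ has the \emph{Lee--Yang property}, and write $\law(X) \in \LY_{\vect{t},\vect{s}}$, if the following two conditions hold for every $C$ and every $F \in \Hc_{\vect{t}}(C)$.
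\begin{itemize}
\item[{$\La$}] $T_X F \in \Hc_{\vect{s}}(C)$.
\item[{$\Lb$}] For every holomorphic $R$ on $C^r$, the values of $T_X(FR)/T_XF$ lie in $\co R$.
\end{itemize}
Condition $\Lb$ says that, on holomorphic observables, reweighting by the complex function $F$ behaves like averaging with respect to a probability measure.

\begin{theorem}\label{T_LY}
\begin{itemize}
\item[\emph{(i)}] If a non-negative matrix $A$ has row sums $\vect{t} \in \reals_+^r$ and column sums $\vect{s} \in \reals_+^c$, then $D_A \in \LY_{\vect{t},\vect{s}}$.
\item[\emph{(ii)}] Each class $\LY_{\vect{t},\vect{s}}$ is weakly closed. If $X$ and $X'$ are independent, with laws in $\LY_{\vect{t},\vect{s}}$ and $\LY_{\vect{s},\vect{u}}$, then $\law(XX') \in \LY_{\vect{t},\vect{u}}$.
\item[\emph{(iii)}] Conversely, let $\law(X) \in \LY_{\vect{t},\vect{s}}$. Then $\vect{V}X \sim G_{\vect{s}}$ for $\vect{V} \sim G_{\vect{t}}$ independent of $X$. If, moreover, $X$ has independent rows, then $X \sim D_A$ for a matrix $A$ with row sums $\vect{t}$ and column sums $\vect{s}$.
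\end{itemize}
\end{theorem}

For a finite, compactly supported measure $\tau$ on $\reals$, let $\gamma_\tau$ be the \emph{gamma process} with shape measure $\tau$. This is the random measure with independent values on disjoint sets such that $\gamma_\tau(B)$ is gamma distributed with shape $\tau(B)$ and unit scale. If $\lambda x < 1$ on the support of $\tau$, then
\begin{equation}\label{e_gamma}
\ex \exp \Bigl\{ \lambda \int x \, \gamma_\tau(dx) \Bigr\} = \exp \Bigl\{ -\int \log(1 - \lambda x) \, \tau(dx) \Bigr\}.
\end{equation}
The laws of these integrals are extended generalised gamma convolutions, and so are infinitely divisible and self-decomposable \cite{Bond92}.

\begin{theorem}\label{T_rep}
Let $\vect{V} \sim G_{\vect{t}(0)}$ and $X(1), \ldots, X(n)$ be independent, with $\law(X(k)) \in \LY_{\vect{t}(k-1),\vect{t}(k)}$. Define $\vect{q}(k)$ by \eqref{e_model} with $q_i(0) := \theta_i V_i$, where the constants $\theta_i \ge 0$ are not all zero. For real vectors $\vect{b}(0), \ldots, \vect{b}(n)$, put
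\begin{equation*}
L := \sum_{k=0}^n \vect{q}(k)\vect{b}(k) = \sum_i V_i \eta_i, \qquad \eta_i := \theta_i \sum_{k=0}^n \bigl(X(1,k)\vect{b}(k)\bigr)_i,
\end{equation*}
where $X(1,0)$ is the identity matrix.
\begin{itemize}
\item[\emph{(i)}] There is a unique compactly supported measure $\tau \ge 0$ of total mass $\sum_{i: \theta_i > 0} t_i(0)$ such that
\begin{equation}\label{e_rep}
L \ed \int x \, \gamma_\tau(dx).
\end{equation}
It is carried by every closed interval that a.s.\ contains all the $\eta_i$ with $\theta_i > 0$.
\item[\emph{(ii)}] If one coefficient $b_j(k)$ is increased, and $\tau'$ is the resulting measure, then
\begin{equation*}
0 \le \tau'((x,\infty)) - \tau((x,\infty)) \le t_j(k), \qquad x \in \reals.
\end{equation*}
\end{itemize}
\end{theorem}

The inequalities in (ii) are those satisfied by the eigenvalue counting function of a Hermitian matrix under a positive perturbation of rank $t_j(k)$. Here $t_j(k)$ need not be an integer. We have no closed formula for $\tau$ in general, but its positivity is enough for the applications. Let $\theta_-$ and $\theta_+$ be the smallest and the largest of the $\theta_i$, and let $\kappa_m$ denote the $m$th cumulant.

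\begin{corollary}\label{c_TV}
In the setting of Theorem \ref{T_rep}, suppose that $\sigma^2 := \Var L > 0$. Let $\varepsilon$ be the total variation distance between $\law(L)$ and the normal law with the same mean and variance. Then
\begin{equation}\label{e_TV1}
\varepsilon \le \frac{2}{\sigma^2} \sqrt{\frac{\kappa_4(L)}{6}} \le \frac{2\theta_+}{\sigma} \sum_{k=0}^n \norm{\vect{b}(k)}.
\end{equation}
If $\theta_- > 0$ and $L = \vect{q}(n)\vect{b}$ with $\vect{b} \ne 0$, then $\sigma > 0$ automatically, and
\begin{equation}\label{e_TV2}
\varepsilon \le \frac{2\theta_+}{\theta_-} \, \frac{\norm{\vect{b}}}{\bigl(\sum_j t_j(n) b_j^2\bigr)^{1/2}}.
\end{equation}
\end{corollary}

Theorem \ref{T_rep} comes from half-planes. Discs give information about non-random initial states.

\begin{theorem}\label{T_det}
Let $\law(X) \in \LY_{\vect{t},\vect{s}}$, let $\vect{q} \ne 0$ be a non-random non-negative vector, and put $\theta := \max_i q_i/t_i$.
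\begin{itemize}
\item[\emph{(i)}] One has $\ex e^{\vect{q}X\vect{y}} \ne 0$ whenever $y_1, \ldots, y_c$ lie in a common open disc of radius $1/(2\theta)$.
\item[\emph{(ii)}] For a real vector $\vect{b}$, the variable $L := \vect{q}X\vect{b}$ satisfies
\begin{equation}\label{e_cum}
|\kappa_m(L)| \le \tfrac12 (m-2)! \, (8\theta)^m \norm{\vect{b}}^{m-2} \sum_j s_j b_j^2, \qquad m \ge 2.
\end{equation}
If $\sigma^2 := \Var L > 0$, then the Kolmogorov distance between $\law((L - \ex L)/\sigma)$ and the standard normal law is at most $c_0 \, \theta^3 \sigma^{-3} \norm{\vect{b}} \sum_j s_j b_j^2$, where $c_0$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{remark}
The factor $1/2$ in the radius cannot be increased. Take a single row $X \sim D_{(t/2,t/2)}$, $q = t$ and $\vect{y} = (\iu v, -\iu v)^T$. Then $\theta = 1$, and $\ex e^{qX\vect{y}}$ is a constant multiple of $v^{-\nu} J_\nu(tv)$, where $\nu = (t-1)/2$. The first positive zero of the Bessel function $J_\nu$ is asymptotic to $\nu$, so the first zero in $v$ tends to $1/2$ as $t \to \infty$.
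\end{remark}

\begin{remark}
Although all its projections are infinitely divisible, the vector $\vect{q}(n)$ in Theorem \ref{T_rep} need not be. Pool two bins with $\vect{t}(0) = (2,1)$ and $(\theta_1,\theta_2) = (1,0)$, and split the total according to $D_{(1,1,1)}$. The result is distributed as $B\vect{W}$, where $B \sim \mathrm{Beta}(2,1)$ is independent of $\vect{W} \sim G_{(1,1,1)}$. The joint cumulant of its three components is $\kappa_3(B) = -1/135$, whereas a non-negative infinitely divisible vector has non-negative joint cumulants.
\end{remark}

Let us relate these statements to Theorem \ref{T_known}. Its first part is contained in Theorem \ref{T_LY}(i) and (iii). It says that, when all $\theta_i = 1$ and $L = \vect{q}(n)\vect{b}$, the measure in \eqref{e_rep} is $\sum_j t_j(n)\delta_{b_j}$. By its second part and Theorem \ref{T_LY}(iii), every law in $\LY_{\vect{t},\vect{t}}$ that meets the positivity condition belongs to $\D_d$. Section \ref{SS_ex} shows that $\LY_{\vect{t},\vect{t}}$ contains laws with dependent rows, but that not every law in $\D_d$ has the Lee--Yang property. We do not classify the members with dependent rows.


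\section{Proofs}\label{S_Proofs}

Let $\disc$ be the open unit disc, and let $*$ denote the coefficientwise product of power series. For $\delta < 1$ (negative values are allowed), a holomorphic function $g$ on $\disc$ with $g(0) = 0$ and $g'(0) = 1$ is \emph{starlike of order $\delta$} if $\re (zg'(z)/g(z)) > \delta$ on $\disc$. Such a function vanishes only at $0$. A holomorphic function $\varphi$ on $\disc$ with $\varphi(0) = 0$ is \emph{prestarlike of order $\delta$} if $\varphi * z(1-z)^{2\delta-2}$ is starlike of order $\delta$. We use the following result of Suffridge \cite{Suffridge} and Ruscheweyh \cite{Rusch77}; see \cite[Theorems 2.1 and 2.4]{Rusch82}.

\begin{proposition}\label{p_SR}
Let $\delta < 1$, let $\varphi$ be prestarlike of order $\delta$, and let $g$ be starlike of order $\delta$. Then $\varphi * g$ is starlike of order $\delta$. Moreover, for every holomorphic $R$ on $\disc$, the values of $(\varphi * (gR))/(\varphi * g)$ lie in $\co R$.
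\end{proposition}

A Dirichlet average can be written as a symmetric pairing of two functions of one variable. Applying Proposition \ref{p_SR} to one side of the pairing will give $\Lb$, and applying it to the other side will give $\La$.

\begin{lemma}\label{l_row}
Let $\vect{a} \in \reals_+^c$ and $t := a_{\dt}$. Then $D_{\vect{a}}$, regarded as a law on $\SMat_{1,c}$, belongs to $\LY_{t,\vect{a}}$.
\end{lemma}

\begin{proof}
First let $C = \disc$. For $f = \sum f_m z^m$ and $g = \sum g_m z^m$ holomorphic on $\disc$, and $0 < \rho < 1$, put
\begin{equation*}
[f,g]_\rho := \sum_{m \ge 0} \frac{m!}{(t)_m} f_m g_m \rho^m, \qquad (t)_m := \frac{\Gamma(t+m)}{\Gamma(t)}.
\end{equation*}
Suppose that $f \in \Hc_t(\disc)$ and $f(0) = 1$. Since $\re (z/(w-z)) > -1/2$ for $|z| < 1 \le |w|$, the function $zf(z)$ is starlike of order $\delta := 1 - t/2$. Hence $\varphi(z) := \sum m! f_m z^{m+1}/(t)_m$ is prestarlike of that order. Also $(\varphi * (zg))(\rho) = \rho [f,g]_\rho$. As constant factors are immaterial, Proposition \ref{p_SR} gives
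\begin{equation}\label{e_pair}
[f,g]_\rho \ne 0, \qquad \frac{[f,gR]_\rho}{[f,g]_\rho} \in \co R
\end{equation}
for all $f, g \in \Hc_t(\disc)$ and all holomorphic $R$ on $\disc$.

Let $X \sim D_{\vect{a}}$, $\vect{y} \in \disc^c$ and $\norm{\vect{y}} < \rho < 1$, and set
\begin{equation*}
k(z) := \prod_{j=1}^c (1 - zy_j/\rho)^{-a_j}.
\end{equation*}
Then $k'/k = \sum_j a_j/(\rho/y_j - z)$, so $k \in \Hc_t(\disc)$ by the convexity of $K_{\disc}(z)$. For $\vect{W} \sim G_{\vect{a}}$ one has $k(z) = \ex e^{z\vect{W}\vect{y}/\rho}$. Since $W_{\dt}$ is independent of $\vect{W}/W_{\dt} \ed X$, the $m$th coefficient of $k$ equals $(t)_m \ex (X\vect{y})^m/(m!\rho^m)$. Therefore
\begin{equation*}
T_X f(\vect{y}) = [k,f]_\rho = [f,k]_\rho
\end{equation*}
for every holomorphic $f$ on $\disc$.

Now let $F \in \Hc_t(\disc)$. By \eqref{e_pair} with $(f,g) = (k,F)$, we have $T_XF(\vect{y}) \ne 0$, and $\Lb$ holds. Next, $\partial k/\partial y_j = kR_j$, where $R_j(z) := a_j/(\rho/z - y_j)$ is holomorphic on $\disc$ with values in $a_j K_{\rho\disc}(y_j)$. By \eqref{e_pair} with $(f,g) = (F,k)$,
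\begin{equation*}
\frac{\partial_j T_XF(\vect{y})}{T_XF(\vect{y})} = \frac{[F,kR_j]_\rho}{[F,k]_\rho} \in a_j K_{\rho\disc}(y_j).
\end{equation*}
Letting $\rho \uparrow 1$ gives $\La$.

Since $X\vect{e} = \vect{e}$, an affine change of variable transfers the result to any disc. A half-plane $C$ is the union of an increasing sequence of discs $C_N$. A function in $\Hc_t(C)$ restricts to a function in each $\Hc_t(C_N)$, and the discs $K_{C_N}(y)$ decrease to $K_C(y)$. So the result holds for $C$ as well.
\end{proof}

\begin{lemma}\label{l_closure}
Assertion \emph{(ii)} of Theorem \ref{T_LY} holds. In addition:
\begin{itemize}
\item[\emph{(a)}] Let $\pi$ map $\{1, \ldots, r\}$ onto $\{1, \ldots, c\}$. The non-random matrix with entries $\mathbf{1}_{\{\pi(i) = j\}}$ has its law in $\LY_{\vect{t},\vect{s}}$, where $s_j := \sum_{i: \pi(i) = j} t_i$.
\item[\emph{(b)}] If $X$ and $X'$ are independent, with laws in $\LY_{\vect{t},\vect{s}}$ and $\LY_{\vect{t}',\vect{s}'}$, then the block diagonal matrix $X \oplus X'$ has its law in $\LY_{(\vect{t},\vect{t}'),(\vect{s},\vect{s}')}$.
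\end{itemize}
\end{lemma}

\begin{proof}
For independent factors, $T_{XX'} = T_{X'}T_X$, which gives $\La$ for the product. Further, $T_X(FR) = R_1 T_XF$, where $R_1$ is holomorphic and $\co R_1 \subset \co R$. Applying $\Lb$ for $X'$ to $T_XF$ and $R_1$ gives $\Lb$ for the product.

Let $X_N \to X$ in law, with $\law(X_N) \in \LY_{\vect{t},\vect{s}}$. For holomorphic $F$, the functions $T_{X_N}F$ are locally uniformly bounded and converge pointwise to $T_XF$. They therefore converge locally uniformly, together with their derivatives. If $F \in \Hc_{\vect{t}}(C)$, then $T_XF(y\vect{e}) = F(y\vect{e}) \ne 0$ for $y \in C$, so $T_XF$ has no zeros by Hurwitz's theorem. Conditions \eqref{e_class} and $\Lb$ involve closed sets, and so pass to the limit.

In (a), $T_XF(\vect{y}) = F(y_{\pi(1)}, \ldots, y_{\pi(r)})$. Condition $\Lb$ is immediate. Condition $\La$ follows from the chain rule and the convexity of $K_C(y_j)$.

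In (b), write $X \oplus X' = (X \oplus I)(I \oplus X')$, with identity matrices of the appropriate sizes. It is enough to treat $X \oplus I$. Let $F \in \Hc_{(\vect{t},\vect{t}')}(C)$, and put $\widetilde F(\vect{y},\vect{z}) := \ex F(X\vect{y},\vect{z})$. For fixed $\vect{z}$ one has $F(\cdot,\vect{z}) \in \Hc_{\vect{t}}(C)$. Hence $\widetilde F$ has no zeros, it satisfies \eqref{e_class} in each variable $y_j$ with weight $s_j$, and $\Lb$ holds. For the variable $z_l$, take $R := (\partial_{z_l}F/F)(\cdot,\vect{z})$. Its values lie in the closed disc $t'_l K_C(z_l)$, and so by $\Lb$ for $X$,
\begin{equation*}
\frac{\partial_{z_l}\widetilde F(\vect{y},\vect{z})}{\widetilde F(\vect{y},\vect{z})} = \frac{\ex [F(X\vect{y},\vect{z}) R(X\vect{y})]}{\ex F(X\vect{y},\vect{z})} \in t'_l K_C(z_l). \qedhere
\end{equation*}
\end{proof}

For the converse, we examine functions for which the left hand side of \eqref{e_class} lies on the boundary of the disc.

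\begin{lemma}\label{l_conv}
Let $\law(X) \in \LY_{\vect{t},\vect{s}}$, let $\vect{V} \sim G_{\vect{t}}$ be independent of $X$, and put $\vect{W} := \vect{V}X$ and $\alpha_{i,j} := t_i \ex X_{i,j}$. Then $\vect{W} \sim G_{\vect{s}}$, so that $\alpha_{\dt j} = s_j$. Moreover, if all $\re y_j > 0$, then
\begin{equation}\label{e_psi}
\psi_i(\vect{y}) := \frac{\ex [V_i e^{-\vect{W}(\vect{y}-\vect{e})}]}{\ex e^{-\vect{W}(\vect{y}-\vect{e})}} = \sum_{j=1}^c \frac{\alpha_{i,j}}{y_j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $C := \{\re y > 0\}$. For $\vect{x} \in \reals^r$, the function $\prod_i (y_i + \iu x_i)^{-t_i}$ belongs to $\Hc_{\vect{t}}(C)$. Its image under $T_X$ is
\begin{equation*}
\Phi(\vect{x},\vect{y}) := \ex \prod_i \bigl((X\vect{y})_i + \iu x_i\bigr)^{-t_i} = \ex \exp \Bigl\{ -\vect{W}(\vect{y}-\vect{e}) - \iu \sum_i x_i V_i \Bigr\}.
\end{equation*}
By $\La$, $p_j := \partial_{y_j}\Phi/\Phi = s_j/(w_j - y_j)$, where $w_j = w_j(\vect{x},\vect{y})$ is either infinite or has $\re w_j \le 0$.

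The function $\Phi(0,\cdot)$ is homogeneous of degree $-t_{\dt} = -s_{\dt}$. By Euler's identity, at $\vect{x} = 0$,
\begin{equation*}
\sum_j s_j \frac{y_j}{y_j - w_j} = s_{\dt}.
\end{equation*}
For $y_j > 0$ one has $|y_j - w_j| \ge y_j$, with equality only if $w_j = 0$. Hence all $w_j(0,\vect{y})$ vanish for positive $\vect{y}$. As $\Phi(0,\vect{e}) = 1$, it follows that $\Phi(0,\vect{y}) = \prod_j y_j^{-s_j}$ for positive $\vect{y}$, and therefore on $C^c$. This means that $\vect{W} \sim G_{\vect{s}}$.

Fix $\vect{y} \in C^c$. Since $p_j = -s_j/y_j \ne 0$ at $\vect{x} = 0$, the function $w_j = y_j + s_j/p_j$ is smooth in $\vect{x}$ near $0$, and its real part has a maximum there. At $\vect{x} = 0$ one has $\partial_{x_i}\Phi/\Phi = -\iu\psi_i$, and so
\begin{equation*}
\partial_{x_i} w_j = -s_j p_j^{-2} \, \partial_{x_i} p_j = \iu \, s_j^{-1} y_j^2 \, \partial_j \psi_i(\vect{y}).
\end{equation*}
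The real part of this expression vanishes. Thus the holomorphic function $y_j^2 \partial_j\psi_i$ is real on $C^c$, and must be constant. Its value at $\vect{e}$ is $-\Cov(V_i,W_j) = -\alpha_{i,j}$. Together with $\psi_i(\vect{e}) = t_i = \alpha_{i\dt}$, this proves \eqref{e_psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_LY}.]
(i) Let $X \sim D_A$, and let $Y_i$ be its $i$th row with the entries for which $\alpha_{i,j} = 0$ deleted. The columns of $Y_1 \oplus \cdots \oplus Y_r$ are indexed by the pairs $(i,j)$ with $\alpha_{i,j} > 0$. By Lemmas \ref{l_row} and \ref{l_closure}(b), this matrix has the Lee--Yang property, with row weights $t_i$ and column weights $\alpha_{i,j}$. Multiplying it on the right by the matrix of Lemma \ref{l_closure}(a) with $\pi(i,j) := j$ gives $X$, with column weights $\alpha_{\dt j} = s_j$. The product has the Lee--Yang property by Lemma \ref{l_closure}.

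(ii) This is part of Lemma \ref{l_closure}.

(iii) The first assertion is in Lemma \ref{l_conv}. Suppose that the rows $X^{(i)}$ of $X$ are independent. For positive $\vect{y}$, put
\begin{equation*}
\phi_i(\vect{y}) := \ex e^{-V_i X^{(i)}(\vect{y}-\vect{e})} = \ex (X^{(i)}\vect{y})^{-t_i}.
\end{equation*}
The contributions of the other rows cancel from the ratio in \eqref{e_psi}. Since $X^{(i)}\vect{e} = 1$, that identity becomes
\begin{equation*}
-\frac{d}{dh} \log \phi_i(\vect{y} + h\vect{e}) = \sum_j \frac{\alpha_{i,j}}{y_j + h}, \qquad h \ge 0.
\end{equation*}
So $\phi_i(\vect{y} + h\vect{e}) \prod_j (y_j + h)^{\alpha_{i,j}}$ does not depend on $h$. It tends to $1$ as $h \to \infty$, because $\alpha_{i\dt} = t_i$. Hence $\phi_i(\vect{y}) = \prod_j y_j^{-\alpha_{i,j}}$, that is, $V_iX^{(i)} \sim G_{(\alpha_{i,1}, \ldots, \alpha_{i,c})}$. Dividing this vector by its sum $V_i$ shows that $X^{(i)} \sim D_{(\alpha_{i,1}, \ldots, \alpha_{i,c})}$.
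\end{proof}

In the next proof we use a standard form of Nevanlinna's theorem. If $p$ is holomorphic in the upper half-plane, $\im p \le 0$, and $v|p(\iu v)|$ stays bounded as $v \to \infty$, then $p(\xi) = \int (\xi - x)^{-1} \nu(dx)$ for a positive measure $\nu$ of total mass $\lim_{v \to \infty} v|p(\iu v)|$.

\begin{proof}[Proof of Theorem \ref{T_rep}.]
Write $t_i := t_i(0)$, and let $M$ be the sum of the $t_i$ with $\theta_i > 0$. Sums and products over $i$ are restricted to these indices. Define
\begin{equation*}
\vect{y}(n) := \vect{b}(n), \qquad \vect{y}(k-1) := \vect{b}(k-1) + X(k)\vect{y}(k).
\end{equation*}
Then $\vect{y}(k)$ is independent of $X(1), \ldots, X(k)$, and $\eta_i = \theta_i y_i(0)$.

Fix $\xi$ with $\im \xi > 0$, and let $C := \{\im y < \im \xi/\theta_+\}$. This half-plane contains $\reals$. The classes $\Hc_{\vect{t}(k)}(C)$ are preserved when each variable is shifted by a constant with non-positive imaginary part. By $\La$, $\Lb$ and downward induction on $k$, it follows that
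\begin{equation}\label{e_iter}
\ex H(\vect{y}(k)) \ne 0, \qquad \frac{\ex (HR)(\vect{y}(k))}{\ex H(\vect{y}(k))} \in \co R
\end{equation}
for every $H \in \Hc_{\vect{t}(k)}(C)$ and every holomorphic $R$ on the same domain.

(i) The function $F_0(\vect{y}) := \prod_i (\xi - \theta_i y_i)^{-t_i}$, with principal branches, belongs to $\Hc_{\vect{t}(0)}(C)$ because $\xi/\theta_i \notin C$. The function $R(\vect{y}) := \sum_i t_i/(\xi - \theta_i y_i)$ has negative imaginary part. By \eqref{e_iter} with $k = 0$, the function
\begin{equation*}
g(\xi) := \ex F_0(\vect{y}(0)) = \ex \prod_i (\xi - \eta_i)^{-t_i}
\end{equation*}
has no zeros in the upper half-plane, and $\im(-g'/g) \le 0$ there. The $\eta_i$ are bounded, so $\xi^M g(\xi) \to 1$ and $-\xi g'(\xi)/g(\xi) \to M$ as $\xi \to \infty$. Hence $-g'/g = \int (\xi - x)^{-1}\tau(dx)$ for a positive measure $\tau$ of mass $M$.

Suppose that a closed interval contains all the $\eta_i$ a.s. Then $g$ continues analytically across each component of its complement in $\reals$, and on each it is non-zero with constant argument. So $g'/g$ is real there, and by Stieltjes inversion $\tau$ is carried by the interval. Integrating, we obtain
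\begin{equation}\label{e_g}
g(\xi) = \exp \Bigl\{ -\int \log(\xi - x) \, \tau(dx) \Bigr\}.
\end{equation}
For large positive $\xi$, integration over $\vect{V}$ gives $\ex e^{L/\xi} = \xi^M g(\xi)$. Comparison with \eqref{e_gamma} proves \eqref{e_rep}, since both moment generating functions are analytic near $0$. Finally,
\begin{equation}\label{e_kappa}
\kappa_m(L) = (m-1)! \int x^m \tau(dx), \qquad m \ge 1,
\end{equation}
so the law of $L$ and the total mass determine $\tau$.

(ii) Define recursively $F_l(\vect{y}) := \ex F_{l-1}(\vect{b}(l-1) + X(l)\vect{y})$, so that $F_l \in \Hc_{\vect{t}(l)}(C)$. Let $\vect{u}_j$ be the $j$th unit vector. Adding a number $\beta$ with $\im \beta \le 0$ to $b_j(k)$ turns $g(\xi)$ into
\begin{equation*}
g(\xi,\beta) := \ex F_k(\vect{y}(k) + \beta\vect{u}_j),
\end{equation*}
which is non-zero by \eqref{e_iter}. On the simply connected set $\{\im \xi > 0, \ \im \beta \le 0\}$, choose the continuous logarithm for which $\log g(\xi,\beta) + M\log \xi \to 0$ as $\xi \to \infty$.

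Let $C_-$ be the open lower half-plane and $\beta \in C_-$. By \eqref{e_class},
\begin{equation*}
R(\vect{y}) := \frac{\partial_j F_k}{F_k}(\vect{y} + \beta\vect{u}_j) = \frac{t_j(k)}{(w - y_j) - \beta}
\end{equation*}
for some $w \notin C$ depending on $\vect{y}$. Since $y_j \in C$, one has $w - y_j \notin C_-$, so $R$ takes values in $t_j(k)K_{C_-}(\beta)$. By \eqref{e_iter}, $p(\beta) := \partial_\beta \log g(\xi,\beta)$ lies in the same disc. In particular, $\im p \le 0$ and $|p(\beta)| \le t_j(k)/|\im \beta|$. Nevanlinna's theorem, applied to $p(-\,\cdot)$, gives $p(\beta) = \int (x - \beta)^{-1}\nu(dx)$ with $\nu \ge 0$ and $\nu(\reals) \le t_j(k)$. Consequently, for $h, v > 0$,
\begin{equation*}
0 \le -\im \int_0^h p(u - \iu v) \, du \le \pi t_j(k).
\end{equation*}
Take $h$ to be the increase in $b_j(k)$, let $v \downarrow 0$, and use \eqref{e_g} for $\tau$ and $\tau'$. This gives
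\begin{equation*}
0 \le \int \arg(\xi - x) \, (\tau' - \tau)(dx) \le \pi t_j(k).
\end{equation*}
Letting $\xi$ tend to a real point that is not an atom of $\tau + \tau'$ proves the claim at that point. It extends to all points by right continuity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_TV}.]
A gamma variable $V$ with shape $a$ and unit scale satisfies
\begin{equation}\label{e_parts}
\ex [(V - a)f(V)] = \ex [Vf'(V)].
\end{equation}
Realise $L$ as the integral in \eqref{e_rep}, and put $S := \int x^2 \gamma_\tau(dx)$. By \eqref{e_kappa}, $\ex S = \sigma^2$ and $\Var S = \int x^4 \tau(dx) = \kappa_4(L)/6$. Suppose first that $\tau$ has finite support. With $Z := (L - \ex L)/\sigma$, identity \eqref{e_parts} gives $\ex [Zf(Z)] = \sigma^{-2}\ex [Sf'(Z)]$. Stein's bound \cite[Theorem 3.3.1]{NP} states that $\varepsilon \le \sup_f |\ex [f'(Z) - Zf(Z)]|$, the supremum being over bounded Lipschitz $f$ with $|f'| \le 2$. Hence
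\begin{equation*}
\varepsilon \le 2\ex |1 - S/\sigma^2| \le 2\sigma^{-2}\sqrt{\Var S}.
\end{equation*}
A general $\tau$ is a weak limit of finitely supported measures on the same interval, and total variation distance is lower semicontinuous under weak convergence. This proves the first inequality in \eqref{e_TV1}. The second holds because $|x| \le \theta_+ \sum_k \norm{\vect{b}(k)}$ on the support of $\tau$.

For \eqref{e_TV2}, apply Lemma \ref{l_conv} to $X := X(1,n)$, and put $N := \vect{W}\vect{b} - \ex \vect{W}\vect{b}$. Then $\ex N^2 = \sum_j t_j(n)b_j^2$. Set $\vect{y} = \vect{e} - \lambda\vect{b}$ in \eqref{e_psi}, compare the coefficients of $\lambda^2$, and use \eqref{e_parts} in the variable $V_i$. We get
\begin{equation*}
\sum_j \alpha_{i,j} b_j^2 = \tfrac12 \ex [(V_i - t_i)N^2] = \ex [V_i (X\vect{b})_i N].
\end{equation*}
Therefore $\ex [LN] = \sum_{i,j} \theta_i \alpha_{i,j} b_j^2 \ge \theta_- \ex N^2$. By the Cauchy--Schwarz inequality, $\sigma^2 \ge \theta_-^2 \ex N^2$, and \eqref{e_TV2} follows from \eqref{e_TV1}.
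\end{proof}

\begin{proof}[Proof of Theorem \ref{T_det}.]
(i) Let $C$ be a disc of radius $\rho := 1/(2\theta)$. If $y \in C$ and $|p| \le \theta$, then $y + 1/p \notin C$, so $p \in K_C(y)$. Hence $e^{\vect{q}\vect{y}}$ belongs to $\Hc_{\vect{t}}(C)$. By $\La$, $\ex e^{\vect{q}X\vect{y}}$ belongs to $\Hc_{\vect{s}}(C)$, and in particular has no zeros.

(ii) Centre $C$ at $0$, and put $\ell(\vect{y}) := \log \ex e^{\vect{q}X\vect{y}}$. By \eqref{e_class}, $|\partial_j \ell| \le 4\theta s_j$ for $\norm{\vect{y}} \le \rho/2$. Cauchy's estimate, along directions whose components have modulus one, then gives
\begin{equation*}
\sum_l |\partial_l\partial_j \ell(\vect{y})| \le 32\theta^2 s_j, \qquad \norm{\vect{y}} \le \rho/4.
\end{equation*}
Using $|b_jb_l| \le (b_j^2 + b_l^2)/2$, we obtain
\begin{equation*}
\Bigl| \frac{d^2}{d\lambda^2} \ell(\lambda\vect{b}) \Bigr| \le 32\theta^2 \sum_j s_j b_j^2, \qquad |\lambda| \le \frac{1}{8\theta\norm{\vect{b}}}.
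\end{equation*}
A second application of Cauchy's estimate yields \eqref{e_cum}.

Put $\zeta := \theta^3\sigma^{-3}\norm{\vect{b}}\sum_j s_jb_j^2$, and let $\chi$ be the characteristic function of $(L - \ex L)/\sigma$. By \eqref{e_cum} with $m = 2$, one has $\zeta \ge \theta\norm{\vect{b}}/(32\sigma)$. So $8\theta\norm{\vect{b}}\,|u|/\sigma \le 1/2$ whenever $|u| \le 1/(512\zeta)$. In that range, summing the cumulant series gives
\begin{equation*}
|\log \chi(u) + u^2/2| \le 86\zeta|u|^3 \le u^2/4,
\end{equation*}
and therefore $|\chi(u) - e^{-u^2/2}| \le 86\zeta|u|^3e^{-u^2/4}$. Esseen's smoothing inequality now bounds the Kolmogorov distance by an absolute multiple of $\zeta$.
\end{proof}


\section{Examples and Applications}\label{S_App}

\subsection{Random exchange models}\label{SS_ex}

By Theorem \ref{T_LY}, the results of Section \ref{S_Results} apply to \eqref{e_model} whenever $\I$--$\III$ hold. This includes the cyclic model of \cite[Section 4.1]{McKinlay}, in which each bin passes an independent uniform fraction of its content to the next one and $\vect{t} = (2, \ldots, 2)$. The next two examples have dependent rows.

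\begin{example}\label{E_KMP}
In a KMP collision, the bins in a set $J$ pool their contents and share the total according to the Dirichlet law with parameters $(t_j)_{j \in J}$. On $J$, the matrix of the collision is the product of the column $\vect{e}$ and a Dirichlet row; elsewhere it is the identity. By Lemmas \ref{l_row} and \ref{l_closure}, its law is in $\LY_{\vect{t},\vect{t}}$. The same is then true of any non-random sequence of collisions. If the sequence is chosen at random, independently of everything else, the results hold conditionally on it.
\end{example}

\begin{example}
Let $c_{i,j} \ge 0$ satisfy $c_{i,i} = 0$ and $c_{i\dt} = c_{\dt i}$. Consider the continuous time process in which bin $i$ sends a fraction $x$ of its content to bin $j$ at rate
\begin{equation*}
c_{i,j} \, x^{-1}(1-x)^{t_i-1} \, dx, \qquad 0 < x < 1.
\end{equation*}
On a homogeneous chain, this is the bulk dynamics of the heat conduction model of \cite{FFG}. For small $h > 0$, let $A_h$ have off-diagonal entries $hc_{i,j}$ and diagonal entries $t_i - hc_{i\dt}$. The transition operator of the right random walk with steps $D_{A_h}$ preserves the finite-dimensional space of polynomials of a given maximal degree in the matrix entries. By the formula for Dirichlet moments, it equals $I + h\mathcal{G} + O(h^2)$ on that space, where $\mathcal{G}$ is the generator with the above rates. So the product of $\lfloor u/h \rfloor$ steps converges in law, as $h \downarrow 0$, to the random matrix carrying the state at time $0$ to the state at time $u$. By Theorem \ref{T_LY}, the law of that matrix is in $\LY_{\vect{t},\vect{t}}$.
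\end{example}

\begin{example}
Let $X$ have the Lee--Yang property. By Theorem \ref{T_rep}, $V_iX_{i,j} \ed \int x \, \gamma_\tau(dx)$ with $\tau$ carried by $[0,1]$. Such an integral is either a.s.\ zero or a.s.\ positive, and so the same is true of $X_{i,j}$. The ``leader'' model of \cite[Section 4.1]{McKinlay} has an entry that equals $0$ or $1$ with equal probabilities. Its law is therefore in $\D_d$ but in no class $\LY_{\vect{t},\vect{t}}$. For the same reason, a KMP collision performed with probability $1/2$ lacks the Lee--Yang property. The conditioning in Example \ref{E_KMP} thus cannot simply be removed.
\end{example}

\subsection{Networks with reservoirs}

Let $X(1), X(2), \ldots$ be independent with laws in $\LY_{\vect{t},\vect{t}}$, and call some of the bins reservoirs. Before every step, the content of each reservoir bin $i$ is replaced by a fresh gamma variable with shape $t_i$ and scale $\theta_i > 0$. The remaining, interior, bins start from independent gamma variables with shapes $t_i$ and scales $\theta_i > 0$.

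Up to time $n$, this is a closed model of the form \eqref{e_model}. Indeed, make $n$ copies of each reservoir bin, and let the $k$th copy take part in the $k$th step only. Up to the order of the bins, the matrix of that step is $X(k) \oplus I$, which has the Lee--Yang property by Lemma \ref{l_closure}. Hence \eqref{e_TV2} holds at all times for every non-zero linear functional of the interior bins.

Suppose further that the $X(k)$ are identically distributed, and that a reservoir can be reached from every bin along positive entries of $\ex X(1)$. The interior state then obeys an affine random recursion with non-negative coefficients whose mean matrix has spectral radius less than $1$. It therefore converges in law to a steady state. Its moments converge too, since it is dominated componentwise by $\theta_+$ times a vector of gamma variables with shapes $t_i$. By lower semicontinuity, \eqref{e_TV2} holds in the steady state. No symmetry, dimension or degree assumption on the network is involved.

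We now turn to large deviations of the amounts exchanged. A singularity of the limiting scaled cumulant generating function of these amounts is called a \emph{dynamical phase transition}. For the KMP chain between two reservoirs, the known sufficient condition for the absence of such transitions fails, although numerical evidence suggests that there are none; see \cite{SA}. Geometries with more than two reservoirs are among the questions raised in \cite{ABDS}. For matrices with the Lee--Yang property we can exclude these transitions in every geometry, without computing the limit.

Fix temperatures $\vartheta_1, \ldots, \vartheta_K > 0$. By a \emph{system} we mean a square matrix $X$ of any size, with law in some $\LY_{\vect{t},\vect{t}}$, together with an assignment $i \mapsto a(i)$ of its bins to $K$ groups. The initial state is $q_i := \vartheta_{a(i)}V_i$, with $\vect{V} \sim G_{\vect{t}}$ independent of $X$. The net gain of group $a$ is
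\begin{equation*}
Q_a := \sum_{i: a(i) = a} \bigl( (\vect{q}X)_i - q_i \bigr).
\end{equation*}
By the construction above, this includes a network run for any length of time between $K$ reservoirs, the interior being counted with one of them and started at its temperature. For $\vect{\lambda} \in \reals^K$, put
\begin{equation*}
m(\vect{\lambda}) := \max_{a,a'} \vartheta_a(\lambda_{a'} - \lambda_a), \qquad \Omega := \{\vect{\lambda} \in \reals^K : m(\vect{\lambda}) < 1\}.
\end{equation*}
The open convex set $\Omega$ is the natural domain of the Laplace transform of $(Q_1, \ldots, Q_K)$. That transform is infinite if $\vartheta_a(\lambda_{a'} - \lambda_a) > 1$ and some bin of group $a$ can send fractions arbitrarily close to $1$ to group $a'$.

\begin{theorem}\label{T_cur}
\begin{itemize}
\item[\emph{(i)}] For every system, $\ex \exp\{\sum_a \lambda_aQ_a\}$ is finite and has no zeros on the tube $\Omega + \iu\reals^K$.
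\item[\emph{(ii)}] Take any sequence of systems with the given temperatures, with gains $Q_a^{(N)}$, and any numbers $v_N > 0$ such that $\sum_a \Var Q_a^{(N)} = O(v_N)$. Then the functions
\begin{equation*}
\Lambda_N(\vect{\lambda}) := \frac{1}{v_N} \log \ex \exp \Bigl\{ \sum_a \lambda_a \bigl(Q_a^{(N)} - \ex Q_a^{(N)}\bigr) \Bigr\}
\end{equation*}
are holomorphic and locally uniformly bounded on $\Omega + \iu\reals^K$. Every pointwise limit of a subsequence is therefore analytic on all of $\Omega$. If all joint cumulants of order at least two converge after division by $v_N$, then $\Lambda_N$ converges throughout $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\re \vect{\lambda} \in \Omega$ and $b_i := \lambda_{a(i)}$. All the $b_i$ lie in the half-plane
\begin{equation*}
C := \bigl\{\re y < \min_a (\re \lambda_a + 1/\vartheta_a)\bigr\}.
\end{equation*}
Integration over $\vect{V}$ shows that the transform converges absolutely and equals $T_XF(\vect{b})$, where
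\begin{equation*}
F(\vect{y}) := \prod_i \bigl(1 + \vartheta_{a(i)}(b_i - y_i)\bigr)^{-t_i}.
\end{equation*}
The points $b_i + 1/\vartheta_{a(i)}$ are outside $C$, so $F \in \Hc_{\vect{t}}(C)$. By $\La$, $T_XF(\vect{b}) \ne 0$.

(ii) The tube is convex, so by (i) each $\Lambda_N$ has a holomorphic branch with $\Lambda_N(0) = 0$. For real $\vect{\lambda} \in \Omega$, apply Theorem \ref{T_rep} to the $N$th system, with $n = 1$ and $\vect{b}(1) = -\vect{b}(0) = \vect{b}$. All the $\eta_i$ are at most $m(\vect{\lambda}) \in [0,1)$. By \eqref{e_gamma} and \eqref{e_kappa},
\begin{equation*}
v_N\Lambda_N(\vect{\lambda}) = \int \bigl(-\log(1-x) - x\bigr)\tau(dx) \le \frac{\int x^2\tau(dx)}{2(1 - m(\vect{\lambda}))} \le \frac{\sum_a \lambda_a^2 \cdot \sum_a \Var Q_a^{(N)}}{2(1 - m(\vect{\lambda}))}.
\end{equation*}
Since $\re \Lambda_N(\vect{\lambda}) \le \Lambda_N(\re \vect{\lambda})$, the real parts of the $\Lambda_N$ are locally uniformly bounded above on the tube. The Borel--Carath\'eodory inequality, applied along chains of polydiscs starting at $0$, shows that the $\Lambda_N$ are locally uniformly bounded. The remaining claims follow from Montel's theorem and the identity theorem.
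\end{proof}

\begin{remark}
The current around a ring is not the net gain of any group of bins. Theorem \ref{T_cur} is thus consistent with the transitions predicted for diffusive systems on a ring in \cite{BD}.
\end{remark}

\subsection{Random nested simplices}

In the scheme of Letac and Scarsini \cite{LetacScarsini}, the vertices $\vect{p}_1(n), \ldots, \vect{p}_d(n)$ of the $n$th simplex have as their barycentric coordinates in the preceding simplex the rows of $X(n)$. Here the $X(n)$ are i.i.d.\ and satisfy $\I$--$\III$. The law of the limit point was found in \cite{LetacScarsini} and extended in \cite{McKinlay}. We obtain a statement for every finite $n$: for each affine function $f$ and each $i$,
\begin{equation}\label{e_mean}
f(\vect{p}_i(n)) \ed \frac{1}{\gamma_\tau(\reals)} \int x \, \gamma_\tau(dx)
\end{equation}
for a measure $\tau$ of mass $t_i$ carried by the image of the initial simplex under $f$. In other words, every affine coordinate of every vertex is distributed as the mean of a Dirichlet process \cite{CR}.

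Indeed, $f(\vect{p}_i(n)) \ed (X(1,n)\vect{b})_i$ with $b_j := f(\vect{p}_j(0))$. Apply Theorem \ref{T_rep} with $\theta_i = 1$ and all other temperatures zero. The total mass $\gamma_\tau(\reals)$ has the law of $V_i$ and is independent of the right hand side of \eqref{e_mean}. Dividing the $m$th moments of the two sides of \eqref{e_rep} by $\ex V_i^m$, we see that the two bounded variables in \eqref{e_mean} have the same moments.

\subsection{Products of random unitary matrices}

Let $U := U_1 \cdots U_n$, where the $U_k$ are independent $d \times d$ unitary matrices, each Haar distributed on a prescribed set of coordinates and equal to the identity on the others. Let $\Theta := \operatorname{diag}(\theta_i)$ be positive and $B := \operatorname{diag}(b_j)$ be real. Then there is a positive measure $\tau$ of mass $d$ such that
\begin{equation}\label{e_det}
\ex \, \frac{1}{\det(\xi I - \Theta UBU^*)} = \exp \Bigl\{ -\int \log(\xi - x) \, \tau(dx) \Bigr\}, \qquad \xi \in \comp \setminus \reals.
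\end{equation}
In particular, the expected reciprocal of the characteristic polynomial has no non-real zeros. This parallels the real-rootedness of the expected characteristic polynomials studied in \cite{MSS}.

To prove \eqref{e_det}, let $\vect{z}$ be a row of independent centred complex Gaussian variables with $\ex |z_i|^2 = \theta_i$, independent of the $U_k$. The squared moduli of the components of $\vect{z}U_1 \cdots U_k$ evolve in law by the collisions of Example \ref{E_KMP}, with $\vect{t} = (1, \ldots, 1)$ and initial temperatures $\theta_i$. For large positive $\xi$, Gaussian integration gives $\ex e^{\vect{q}(n)\vect{b}/\xi} = \ex [\det(I - \Theta UBU^*/\xi)^{-1}]$. Theorem \ref{T_rep} and analytic continuation now yield \eqref{e_det}.


\end{document}
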